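# CONVEX POSITION AND THE POINT-MASS BREAKDOWN OF NORM-SCALED PROJECTION MEDIANS AT HIGH-DIMENSIONAL LOG-CONCAVE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zuo (2004) estimated location by the least outlying observation, measuring outlyingness with the median and the largest absolute deviation. Under point-mass contamination this estimator has the breakdown point of the univariate median, provided that no majority of the sample is in convex position. We determine how many random observations this takes as the dimension $d$ tends to infinity. For normal samples with $n^{4/d}/d\to\kappa$, the point-mass breakdown point converges in probability to $\min\{1/2,\,2\Phi(-1/\sqrt{8\kappa})\}$. It reaches $1/2$ only at $n=(0.2747\ldots d)^{d/4}$, and no other symmetric norm of the deviations from the median gives a larger limit. For arbitrary log-concave laws, a limit of $1/2$ requires $(cd)^{d/4}$ observations, with $c>0$ an absolute constant. It is guaranteed by $(\lambda d)^{d/2}$ observations when $\lambda>1/(2\log 2)$, and this constant is sharp. The main step finds the asymptotic size of the largest subset in convex position of a high-dimensional normal sample.

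*Key words and phrases:* Affine equivariance, breakdown point, convex position, high dimension, log-concave distribution, majorizing measures, projection median.

## 1. Introduction

The robustness of a location estimator is commonly summarized by its replacement breakdown point, the smallest fraction of the sample whose replacement can make the estimate unbounded (Donoho and Huber (1983)). For translation equivariant estimators it is at most $\lfloor(n+1)/2\rfloor/n$ (Lopuhaä and Rousseeuw (1991)). The classical affine equivariant estimators in $\mathbb R^d$ reach $\lfloor(n-d+1)/2\rfloor/n$ at samples in general position; see Tyler (1994) and Rousseeuw (2005).

Zuo (2004) removed the dependence on $d$ for contamination placed at a single site. We use that model throughout. For a sample $X^n=\{X_1,\dots,X_n\}$, let

$$\mathrm{RBP}(T,X^n)=\min\Big\{\frac mn:\ \sup_{X^n_m}\|T(X^n_m)-T(X^n)\|=\infty\Big\},$$

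where $X^n_m$ ranges over the samples obtained by moving $m$ observations to one common point. An upper bound in this model also bounds the usual breakdown point.

Zuo's estimator has $\mathrm{RBP}=\lfloor(n+1)/2\rfloor/n$ when $X^n$ is in *non-special position*. This means that every subset of more than $n/2$ observations has a member in the interior of its convex hull. He noted that this holds eventually for samples from a density in fixed dimension. He illustrated the benefit at $n=5d$, where the two formulas above differ by about 10%.

The dimension has thus moved from the conclusion to the hypothesis. How many observations does the hypothesis require? Does the conclusion survive with fewer? Could another scale estimator of the same kind do better? We answer these questions as $d\to\infty$, with exact constants for normal samples and for the least favorable log-concave samples.

The answers depend on the largest subset of the sample in convex position. Such subsets of random planar samples were studied by Ambrus and Bárány (2009). In growing dimension, the results known to us concern the convex hull of the *whole* sample.

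- Exponentially many random points can all be in convex position. See Bárány and Füredi (1988) for the ball, and Chen, Freilich, Servedio and Sun (2017, Lemma 29) for the normal law.
- The hull of a normal sample captures most of the distribution once $n$ passes $e^{(1/2+o(1))d}$ (Bonnet, Chasapis, Grote, Temesvari and Turchi (2019)).
- The corresponding transition for the ball was found by Bonnet, Kabluchko and Turchi (2021).

The second result suggests that exponentially many normal observations give non-special position. They do not. When $n^{4/d}=o(d)$, discarding a vanishing fraction of the sample leaves the rest in convex position.

Section 2 describes the estimators and gives their limiting breakdown point at normal samples. Section 3 treats log-concave laws. Proofs are in the Appendix.

## 2. Projection Medians at Normal Samples

### 2.1. Norm scales and convex position

Let Med denote the univariate median, taken as the average of the two middle order statistics when $n$ is even. Call a norm $\psi$ on $\mathbb R^n$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm defines the scale estimator

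$$\sigma_\psi(y_1,\dots,y_n)=\psi\big(y_1-\mathrm{Med}(y),\dots,y_n-\mathrm{Med}(y)\big).$$

The associated outlyingness of Stahel (1981) and Donoho (1982) is

$$O_\psi(x,X^n)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Med}(u'X^n)|}{\sigma_\psi(u'X^n)},$$

with $0/0=0$. Following Zuo (2004), the projection median $PM_\psi(X^n)$ is the average of the observations of smallest outlyingness. It is affine equivariant.

Theorem 2.1 of Zuo (2004) concerns the maximum norm, for which we write $PM_\infty$. Other symmetric norms give the sum of the absolute deviations from the median, the sum of the $k$ largest of them, and their root mean square. To treat all these scales together, put

$$\mathrm{RBP}^*(X^n)=\max_\psi\ \mathrm{RBP}(PM_\psi,X^n).$$

The maximum is over all symmetric norms, so $\psi$ may even be tailored to the uncontaminated sample.

Say that a set is in *convex position* if all its points lie on the boundary of its convex hull. Let $L(X^n)$ be the largest size of a subset of $X^n$ in convex position. Non-special position is the condition $L(X^n)\le n/2$.

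### 2.2. The limiting breakdown point

From now on $X_1,\dots,X_n$ are independent with a common density on $\mathbb R^d$, the sample size $n=n(d)$ exceeds $d$, and limits are taken as $d\to\infty$. With $\Phi$ the standard normal distribution function, define

$$\beta(\kappa)=2\Phi\Big(-\frac1{\sqrt{8\kappa}}\Big),\qquad \beta(0)=0,\quad \beta(\infty)=1.$$

**Theorem 2.1.** *Let $X^n$ be a sample from a nondegenerate normal law on $\mathbb R^d$, and suppose that $n^{4/d}/d\to\kappa\in[0,\infty]$. Then, in probability,*

$$L(X^n)/n\ \to\ 1-\beta(\kappa),$$

*and both $\mathrm{RBP}(PM_\infty,X^n)$ and $\mathrm{RBP}^*(X^n)$ converge to $\min\{1/2,\beta(\kappa)\}$.*

**Remark 2.1.** The equation $\beta(\kappa)=1/2$ has the solution

$$\kappa_0=\frac1{8\,\Phi^{-1}(3/4)^2}=0.2747\ldots .$$

The probability of non-special position tends to one if $\kappa>\kappa_0$ and to zero if $\kappa<\kappa_0$. Below $\kappa_0$ the conclusion of Zuo's theorem fails together with its hypothesis. For $\kappa=0.05$, $0.1$ and $0.2$, the limiting breakdown points are about $0.11$, $0.26$ and $0.43$. At normal samples, then, no weaker hypothesis can lower the threshold, and the largest absolute deviation is asymptotically the best norm scale.

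**Remark 2.2.** At $n=5d$, a single outlier breaks $PM_\infty$ with probability tending to one. To see this, take the law to be standard normal. Let $Y_i$ consist of the first $d-1$ coordinates of $X_i$, and put $u_i=Y_i/\|Y_i\|$. Except with probability at most

$$2n^2E\exp(-\|Y_1\|^2/18)=2n^2(10/9)^{-(d-1)/2},$$

we have $|u_i'Y_j|\le\|Y_i\|/3$ for all $i\ne j$. Now move one observation anywhere on the last coordinate axis. Each remaining $X_i$ is farthest from the median in the direction $(u_i,0)$. It therefore has outlyingness one, the largest value possible for an observation, and the outlier enters the average.

**Remark 2.3.** The lower bound on $L$ comes from the observations in a thin spherical shell. The harder part is to show that no other convex surface does asymptotically better than the sphere. Some convex sets have Gaussian surface area of order $d^{1/4}$, against a bounded area for balls (Nazarov (2003)). This is exactly the order at which they could change the constant. Lemma A.4 excludes this by playing a change of measure against the majorizing measure theorem.

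## 3. Log-concave Samples

Among log-concave laws, the normal law has the smallest possible exponent.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For each $d$, let $X^n$ be a sample from an arbitrary log-concave density on $\mathbb R^d$. If $n^{4/d}/d\to\kappa<\infty$, then*

$$L(X^n)/n\ge1-C\kappa-o_P(1),\qquad \mathrm{RBP}^*(X^n)\le C\kappa+o_P(1).$$

For the least favorable log-concave law the exponent doubles.

**Theorem 3.2.** *For each $d$, let $X^n$ be a sample from an arbitrary log-concave density on $\mathbb R^d$. If $n^{2/d}/d\to\lambda\in(0,\infty]$, then*

$$L(X^n)/n\le1-e^{-1/(2\lambda)}+o_P(1),\qquad \mathrm{RBP}(PM_\infty,X^n)\ge\min\{1/2,\,e^{-1/(2\lambda)}\}-o_P(1).$$

*For the uniform law on the product of a $(d-1)$-dimensional ball and an interval, both bounds hold with equality, and $\mathrm{RBP}^*(X^n)$ has the same limit as $\mathrm{RBP}(PM_\infty,X^n)$.*

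**Remark 3.1.** If $\lambda>1/(2\log2)=0.7213\ldots$, Zuo's theorem applies with probability tending to one under every sequence of log-concave laws. No smaller constant has this property.

**Remark 3.2.** The classical value $\lfloor(n-d+1)/2\rfloor/n$ tends to $1/2$ as soon as $n/d\to\infty$. For log-concave samples in high dimension, Theorem 3.1 shows that $PM_\psi$ can match this limit only when $n\ge(cd)^{d/4}$, for an absolute constant $c>0$. Its possible advantage, at most $(d+1)/(2n)$, is by then superexponentially small. These bounds concern norm scales and the limit $d\to\infty$. They do not cover scales such as the MAD or the range, and they give no numerical thresholds for small $d$.

## Appendix. Proofs of the Theorems

Both $L$ and the breakdown points are affine invariant, so the underlying law may be standardized. The first inequality of the following lemma is the argument of Zuo (2004).

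**Lemma A.1.** *For every sample,*

$$\min\{n-L(X^n),\lfloor(n+1)/2\rfloor\}\le n\,\mathrm{RBP}(PM_\infty,X^n)\le n\,\mathrm{RBP}^*(X^n)\le\lfloor(n+1)/2\rfloor.$$

**Proof.** Move $m$ observations to $y$, where $m$ is smaller than the minimum on the left. Let $R=\max_i\|X_i\|$.

Since $n-m>L(X^n)$, some retained observation is interior to the hull of the retained ones. In no direction is it farthest from the median, so by compactness its outlyingness is below one. Every projected median lies in $[-R,R]$. If $\|y\|>3R$, the direction $y/\|y\|$ shows that $y$ has outlyingness one, so $y$ is not selected. Hence $\|PM_\infty(X^n_m)\|\le3R$ for every $y$.

If instead $m=\lfloor(n+1)/2\rfloor$, then $u'y$ is a middle order statistic for every $u$, and no observation projects closer to the median. Thus $y$ is selected for every $\psi$, and letting $\|y\|\to\infty$ gives breakdown. ∎

The next lemma constructs the contamination. Put $p=d-1$, and let $Y_i\in\mathbb R^p$ consist of the first $p$ coordinates of $X_i$.

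**Lemma A.2.** *Suppose $Y_1$ has mean zero and identity covariance. Let $R_1<R_2$, $b$ and $\tau$ be positive numbers depending on $d$, with $R_1\to\infty$, $b$ bounded and $n\tau^2\to\infty$. Assume that $P(u'Y_1>b)\le1/2-\tau$ for all unit vectors $u$, and that $nq\to0$, where*

$$q=\sup_{\|u\|=1}P(\|Y_1\|\le R_2,\ u'Y_1\ge R_1-2b).$$

*Then, with $\pi_d=P(R_1\le\|Y_1\|\le R_2)$,*

$$L(X^n)/n\ge\pi_d-o_P(1),\qquad \mathrm{RBP}^*(X^n)\le1-\pi_d+o_P(1).$$

**Proof.** Put $u_i=Y_i/\|Y_i\|$. Call $i$ *good* if $R_1\le\|Y_i\|\le R_2$ and the following hold:

(a) no $j\ne i$ has both $\|Y_j\|\le R_2$ and $|u_i'Y_j|\ge R_1-2b$;

(b) fewer than $n/2$ of the numbers $u_i'Y_1,\dots,u_i'Y_n$ exceed $b$, and fewer than $n/2$ lie below $-b$;

(c) $\sum_{j\ne i}|u_i'Y_j|\le2n$.

Given $Y_i$, condition (a) fails with probability at most $2nq$. By Chebyshev's inequality, (b) and (c) fail with probability $o(1)$, uniformly in $Y_i$. So there are $n(\pi_d+o_P(1))$ good indices. By (a), each good observation is the unique maximizer among the good observations in the direction $(u_i,0)$. This proves the bound on $L$.

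Let $m$ be the larger of the number of indices that are not good and

$$\lceil1+(2+b)n/(R_1-b)\rceil=o(n).$$

Move $m$ observations, including all that are not good, to a point $y$ on the last coordinate axis. Fix a retained index $i$, and let $r\in\mathbb R^n$ be the vector of deviations from the median of the contaminated sample in the direction $(u_i,0)$.

The moved points project to zero, so by (b) this median lies in $[-b,b]$. For large $d$, conditions (a) and (c) give

$$r_i\ge R_1-b\ge\max_{j\ne i}|r_j|,\qquad \sum_j|r_j|\le r_i+(2+b)n\le m\,r_i.$$

Hence $r/r_i$ belongs to $\{v:\max_j|v_j|\le1,\ \sum_j|v_j|\le m\}$. This set is the convex hull of the vectors with $m$ entries $\pm1$ and all other entries zero. A symmetric norm $\psi$ takes a common value $\psi_m$ on those vectors. Therefore $\psi(r)\le r_i\psi_m$, and $O_\psi(X_i,X^n_m)\ge1/\psi_m$.

On the other hand, in every direction $m$ of the deviations equal that of $y$. Symmetric norms are monotone in the absolute values of the coordinates, so $O_\psi(y,X^n_m)\le1/\psi_m$. Thus $y$ is selected wherever it lies on the axis, and $PM_\psi$ breaks down. ∎

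To bound $L$ from above we use wet parts, as in Bárány and Larman (1988). For a law $P$ with a density and a closed convex set $K$, let

$$W(K,t)=\{x\in K:\ P(K\cap H)<t\text{ for some closed halfspace }H\ni x\},$$

and put $w_P(t)=\sup_KP(W(K,t))$. The function $w_P$ is nondecreasing. The next proof adapts the container idea of Kleitman and Winston (1982).

**Lemma A.3.** *Let $X^n$ be a sample from $P$. If $n/d\to\infty$ and $t=d^2(\log n)/n$, then $L(X^n)/n\le w_P(t)+o_P(1)$.*

**Proof.** The sample is almost surely in general position. Let $S$ be a subset in convex position with more than $d$ points. Start with $K=\mathbb R^d$ and repeat the following step while some $x\in S$ lies outside $W(K,t)$. Choose a facet of $\operatorname{conv}S$ containing $x$, and intersect $K$ with the closed halfspace that is bounded by the hyperplane of this facet and contains $S$.

The inclusion $S\subset K$ is preserved. Since $x\notin W(K,t)$, each step lowers $P(K)$ by at least $t$. After at most $1/t$ steps, therefore, $S\subset W(K,t)$.

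The final $K$ is described by a list of at most $1/t$ entries, each consisting of $d$ indices and a side. There are at most $(3n^d)^{1/t}=\exp\{O(n/d)\}$ such lists, and each involves at most $d/t=o(n)$ observations.

Fix a list and condition on the observations it involves. By Hoeffding's inequality, the probability that more than $n(w_P(t)+\varepsilon)$ of the others fall in $W(K,t)$ is at most $e^{-2n\varepsilon^2}$. A union bound over the lists finishes the proof. ∎

The main step is the following estimate for the standard normal law $\gamma$ on $\mathbb R^d$. It uses two known theorems.

- **Ball (1993).** The integral of the standard normal density over the boundary of a convex set in $\mathbb R^d$ is at most $4d^{1/4}$.
- **Talagrand (1987; 2014, Theorem 2.4.1).** There is an absolute constant $C_0$ such that every finite $T\subset\mathbb R^d$ has partitions $\mathcal A_0,\mathcal A_1,\dots$ with $|\mathcal A_k|\le2^{2^k}$ and
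$$\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(u)\le C_0\,E\max_{v\in T}v'g\qquad\text{for all }u\in T.$$
Here $g\sim\gamma$, and $A_k(u)$ is the cell of $\mathcal A_k$ containing $u$.

**Lemma A.4.** *For fixed $\kappa\in(0,\infty)$ and $t=(\kappa d)^{-d/4}$, we have $\limsup w_\gamma(t)\le1-\beta(\kappa)$.*

**Proof.** Take any sequence $K=K_d$ of closed convex sets. Passing to a subsequence, we may assume that $\gamma(K)$ is bounded away from zero, since $W(K,t)\subset K$. Fix $c>0$ and $\theta>1/\sqrt\kappa$, and put

$$s^2=\theta/\sqrt d,\qquad \rho=\sqrt{1-s^2}.$$

Then $ts^{-d}=(\theta\sqrt\kappa)^{-d/2}$ is exponentially small.

Write halfspaces as $H=\{y:u'y\ge h\}$ with $\|u\|=1$. The condition $\gamma(K\cap H)<t$ is open in $(u,h)$, so the interiors of the halfspaces satisfying it cover $W(K,t)$. Hence a finite nonempty family of them covers $W(K,t)$ up to measure $1/d$. Let $G(x)$ be the maximum of $u'x-h$ over this family. The function $G$ is convex, and

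$$\gamma(W(K,t))\le\gamma(K\cap\{G\ge0\})+1/d. \tag{1}$$

For each $x$, let $H_x=\{y:u_x'y\ge h_x\}$ be the first member of the family with $G(\rho x)=\rho u_x'x-h_x$. Define

$$A=\{x\in K:\ G(\rho x)\ge cs\}.$$

Steps 1–3 show that $\gamma(A)\to0$.

Let $Z,g_0,g_1,\dots$ be independent with law $\gamma$, and put

$$V_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,g_i,\qquad u_i=u_{V_i},\qquad H_i=H_{V_i}.$$

The $V_i$ are exchangeable and each has law $\gamma$. Moreover $V_0=\rho V_1+sg$, where $g\sim\gamma$ is independent of $V_1$. The variable $\xi=u_1'g$ is standard normal.

*Step 1. The cap $K\cap H_1$ rarely contains $V_0$.* Given $V_1$, the density of $V_0$ with respect to $\gamma$, evaluated at $V_0$, is

$$s^{-d}\exp\{(\|V_0\|^2-\|g\|^2)/2\}.$$

Both squared norms have the $\chi^2_d$ law, so the exponent is at most $d^{2/3}$ with probability $1-o(1)$. Consequently

$$P(V_0\in K\cap H_1)\le ts^{-d}\exp(d^{2/3})+o(1)=o(1). \tag{2}$$

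The event $V_0\notin H_1$ is the same as $s\xi<-G(\rho V_1)$. So, outside an event of probability $o(1)$,

$$V_0\in K\quad\Longrightarrow\quad \xi<-G(\rho V_1)/s. \tag{3}$$

*Step 2. Nearly equal normal vectors are rare.* For fixed $\varepsilon>0$, let

$$E_\varepsilon=\{V_0\in A,\ V_1\in A,\ \|u_0-u_1\|\le\varepsilon\}.$$

We claim that

$$\limsup P(E_\varepsilon)\le\exp(-c^2/\varepsilon^2). \tag{4}$$

Put $S=c/\varepsilon^2$ and $F=\{V_1\in K,\ G(\rho V_0)\ge sS\}$. By (3), with $V_0$ and $V_1$ exchanged,

$$P(F)\le\Phi(-S)+o(1)\le e^{-S^2/2}+o(1).$$

Conditioning on $V_1$ and translating $g$ by $Su_1$ gives the identity

$$P(F)=E\Big[\mathbf 1\{V_1\in K,\ G(\rho V_0+\rho sSu_1)\ge sS\}\ e^{-S\xi-S^2/2}\Big].$$

On $E_\varepsilon$ we have $u_0'u_1\ge1-\varepsilon^2/2$. Since $\rho\to1$, it follows for large $d$ that

$$G(\rho V_0+\rho sSu_1)\ge G(\rho V_0)+\rho sS\,u_0'u_1\ge s\{c+\rho(S-c/2)\}\ge sS.$$

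By (3), also $\xi<-c$ on $E_\varepsilon$, apart from probability $o(1)$. Hence

$$P(F)\ge(P(E_\varepsilon)-o(1))\,e^{cS-S^2/2}.$$

Comparing the two bounds on $P(F)$ proves (4).

*Step 3. A set $A$ of positive limiting measure would contradict (4).* Suppose that $\gamma(A)\ge\alpha>0$ along a subsequence.

The vector $(Z-\sqrt\rho V_i)/\sqrt{1-\rho}$ has law $\gamma$ and is independent of $V_i$. Its inner product $\zeta_i$ with $u_i$ is therefore standard normal. Choose $B=B(\alpha)$ with $P(|\zeta_i|>B)\le\alpha/2$, and call $i$ *active* if $V_i\in A$ and $|\zeta_i|\le B$. We have

$$u_i'(V_0-\rho V_i)=\sqrt{1-\rho}\,(u_i'g_0+\sqrt\rho\,\zeta_i).$$

The left side is negative if $V_i\in A$ and $V_0\notin H_i$. Thus

$$i\text{ active and }V_0\notin H_i\quad\Longrightarrow\quad u_i'g_0\le B. \tag{5}$$

Given $Z$, the indices are active independently with a common probability $a(Z)$, and $a(Z)\le P(V_0\in K\mid Z)$. Since $Ea(Z)\ge\alpha/2$, we have $P(a(Z)\ge\alpha/4)\ge\alpha/4$.

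Let $M$ be a large integer that does not depend on $d$, and let $\mathcal F$ be generated by $Z,g_1,\dots,g_M$. When $a(Z)\ge\alpha/4$, the conditional probability that at least $\alpha M/8$ of the indices $1,\dots,M$ are active is at least $1/2$. Combining this with (2) and Markov's inequality, we obtain for large $d$ an event $\Omega\in\mathcal F$ with $P(\Omega)\ge\alpha/10$ on which:

- at least $\alpha M/8$ of the indices $1,\dots,M$ are active;
- $P(V_0\in K\mid\mathcal F)\ge\alpha/4$;
- $P(V_0\in K\cap(H_1\cup\dots\cup H_M)\mid\mathcal F)\le\alpha/8$.

Let $T=\{u_i:1\le i\le M,\ i\text{ active}\}$. By (5), on $\Omega$,

$$P\Big(\max_{u\in T}u'g_0\le B\ \Big|\ \mathcal F\Big)\ge\alpha/8.$$

The maximum is a 1-Lipschitz function of $g_0$, so its conditional variance is at most one by the Gaussian Poincaré inequality. By Chebyshev's inequality, its conditional mean is at most $B+\sqrt{8/\alpha}$. Talagrand's theorem now gives partitions of $T$ with

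$$\sum_k2^{k/2}\operatorname{diam}A_k(u)\le\Gamma:=C_0\big(B+\sqrt{8/\alpha}\big)\qquad(u\in T).$$

The constant $\Gamma$ depends only on $\alpha$.

Fix an integer $N$ and put $\varepsilon_k=\Gamma2^{-k/2}/N$. For each $u\in T$, some $k\in\{N+1,\dots,2N\}$ has $\operatorname{diam}A_k(u)\le\varepsilon_k$. Hence one such $k$ serves at least $J=\alpha M/(8N)$ active indices. By the Cauchy–Schwarz inequality, the number of ordered pairs of distinct such indices whose vectors share a cell of $\mathcal A_k$ is at least

$$J^22^{-2^k}-M\ \ge\ \tfrac12J^22^{-2^k},$$

provided that $M$ is large enough in terms of $\alpha$ and $N$.

Let $Q_k$ count the ordered pairs $i\ne j$ in $\{1,\dots,M\}$ with $V_i,V_j\in A$ and $\|u_i-u_j\|\le\varepsilon_k$. We have shown that $\sum_{k=N+1}^{2N}2^{2^k}Q_k\ge J^2/2$ on $\Omega$. Since $EQ_k\le M^2P(E_{\varepsilon_k})$, taking expectations gives

$$\sum_{k=N+1}^{2N}2^{2^k}P(E_{\varepsilon_k})\ge\frac{\alpha^3}{1280N^2}.$$

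Let $d\to\infty$ with $N$ and $M$ fixed. If $c^2N^2\ge2\Gamma^2$, then (4) yields

$$\frac{\alpha^3}{1280N^2}\le\sum_{k=N+1}^{2N}\exp\Big\{2^k\Big(\log2-\frac{c^2N^2}{\Gamma^2}\Big)\Big\}\le N\exp(-2^N).$$

This is false for large $N$. Therefore $\gamma(A)\to0$.

*Step 4. Comparison with a dilation.* Every halfspace in the family satisfies $\Phi(h)\ge\gamma(K)-t$, so $G(0)$ is bounded above uniformly in $d$. By convexity, $G(\rho x)\le\rho G(x)+(1-\rho)G(0)$, and $1-\rho\le s^2=o(s)$. Hence, for large $d$, $G(x)<0$ implies $G(\rho x)<cs$. With $V\sim\gamma$, it follows that

$$
\begin{aligned}
\gamma(K\cap\{G\ge0\})&\le\gamma(A)+P(G(\rho V)<cs)-P(G(V)<0)\\
&\le\gamma(A)+\Delta_d+P(0\le G(V)<cs),
\end{aligned}
$$

where $\Delta_d$ is the total variation distance between the laws of $\rho V$ and $V$.

We have $\|\nabla G\|=1$ almost everywhere, and the sublevel sets of $G$ are convex. The coarea formula and Ball's theorem bound the last probability by $4d^{1/4}cs=4c\sqrt\theta$.

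The distance $\Delta_d$ is attained on a centered ball, because the likelihood ratio is a monotone function of the norm. The variables $(\|V\|^2-d)/\sqrt{2d}$ and $(\|\rho V\|^2-d)/\sqrt{2d}$ converge in law to $N(0,1)$ and $N(-\theta/\sqrt2,1)$, respectively. Hence $\Delta_d\to2\Phi(\theta/\sqrt8)-1$. Use (1), and let $c\downarrow0$ and $\theta\downarrow1/\sqrt\kappa$. ∎

**Proof of Theorem 2.1.** Take the law to be $\gamma$.

Suppose first that $\kappa>0$, and fix $\kappa'\in(0,\kappa)$. Since $(\log n)/n$ decreases in $n$, we have $d^2(\log n)/n\le(\kappa'd)^{-d/4}$ for large $d$. Lemmas A.3 and A.4, with $\kappa'\uparrow\kappa$, give

$$L(X^n)/n\le1-\beta(\kappa)+o_P(1). \tag{6}$$

This is trivial if $\kappa=0$.

Suppose next that $\kappa<\infty$. Fix $a,b>0$ with $4(a+b)\sqrt\kappa<1$. We apply Lemma A.2 with $R_1=\sqrt p-a$, $R_2=\sqrt p+a$ and $\tau=\Phi(b)-1/2$.

The direction of $Y_1$ is uniform on the unit sphere of $\mathbb R^p$. For $0\le z\le1$, the spherical cap $\{v:u'v\ge z\}$ has normalized measure at most $(1-z^2)^{(p-1)/2}$. Taking $z=(R_1-2b)/R_2$ gives

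$$q\le\big(4(a+b)/\sqrt p\big)^{(p-1)/2}.$$

Thus $\limsup(nq)^{2/d}\le4(a+b)\sqrt\kappa<1$, and $nq\to0$. Since $\|Y_1\|-\sqrt p$ converges in law to $N(0,1/2)$, we have $\pi_d\to2\Phi(\sqrt2a)-1$. Letting $b\downarrow0$ and $a\uparrow1/(4\sqrt\kappa)$ yields

$$L(X^n)/n\ge1-\beta(\kappa)-o_P(1),\qquad \mathrm{RBP}^*(X^n)\le\beta(\kappa)+o_P(1). \tag{7}$$

These bounds are trivial if $\kappa=\infty$. The theorem follows from (6), (7) and Lemma A.1. ∎

**Proof of Theorem 3.1.** Standardize the law to have mean zero and identity covariance. Its marginal $Y_1$ is then log-concave and standardized. There are absolute constants $C_1$ and $C_2$ such that:

- $\operatorname{Var}\|Y_1\|^2\le C_1p$, by the thin-shell theorem of Klartag and Lehec (2025b);
- the density of $Y_1$ is at most $C_2^p$, by the slicing theorem of Klartag and Lehec (2025a).

Apply Lemma A.2 with $R_1=\sqrt p-a$, $R_2=\sqrt p+a$, $b=2$ and $\tau=1/4$, where $a>0$ is fixed. Chebyshev's inequality verifies the condition on $\tau$ and gives $1-\pi_d\le C_1/a^2$.

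The cap defining $q$ lies in a ball of squared radius $R_2^2-(R_1-4)^2\le4(a+2)\sqrt p$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. With $C_3=8\pi eC_2^2$, we obtain

$$q\le\big(C_3(a+2)/\sqrt p\big)^{p/2}.$$

So $nq\to0$ whenever $C_3(a+2)\sqrt\kappa<1$.

If $\kappa=0$, we may take $a$ arbitrarily large. If $0<\kappa\le(8C_3)^{-2}$, take $a=1/(2C_3\sqrt\kappa)$, so that $1-\pi_d\le4C_1C_3^2\kappa$. For larger $\kappa$ the assertion is trivial once $C\ge64C_3^2$. ∎

For the last theorem we use two facts about the convex hull of $N$ independent uniform points in a convex body in $\mathbb R^d$.

- **Groemer (1974).** The expected fraction of the volume covered by the hull is smallest when the body is a ball.
- **Bonnet, Kabluchko and Turchi (2021).** For the ball, this fraction tends to $e^{-x}$ if $N=(d/(2x+o(1)))^{d/2}$ with $x>0$ fixed.

**Lemma A.5.** *For fixed $\lambda\in(0,\infty)$, $t=(\lambda d)^{-d/2}$ and any sequence of laws $P$ with log-concave densities, $\limsup w_P(t)\le1-e^{-1/(2\lambda)}$.*

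**Proof.** Fix $0<\lambda_2<\lambda_1<\lambda$. Put $t_1=(\lambda_1d)^{-d/2}$ and $N=\lceil(\lambda_2d)^{d/2}\rceil$, so that $Nt_1\to0$.

For a convex body $D$, let $v(D)$ be the fraction of its volume covered by closed halfspaces that each contain less than the fraction $t_1$ of $D$. A point in such a halfspace is missed by the hull of $N$ uniform points with probability at least $(1-t_1)^N=1-o(1)$. The two facts above give

$$\sup_Dv(D)\le1-e^{-1/(2\lambda_2)}+o(1). \tag{8}$$

Let $f$ be the upper semicontinuous density of $P$, with maximum $f_0=f(x_0)$. For a closed convex set $K$, put $D_\ell=K\cap\{f\ge\ell\}$. Writing $|\cdot|$ for volume,

$$P(W(K,t))=\int_0^{f_0}|W(K,t)\cap D_\ell|\,d\ell.$$

Let $\eta=t/t_1=(\lambda_1/\lambda)^{d/2}$ and $\ell_0=e^{-d^2}f_0$. We cover the range of integration by three sets of levels.

*Levels with $\ell|D_\ell|\ge\eta$.* Here $P(K\cap H)<t$ implies $|D_\ell\cap H|<t/\ell\le t_1|D_\ell|$. The integrand is therefore at most $v(D_\ell)|D_\ell|$. Since $\int|D_\ell|\,d\ell\le1$, these levels contribute at most $\sup_Dv(D)$.

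*Levels $\ell\ge\ell_0$ with $\ell|D_\ell|<\eta$.* These contribute at most $\int_{\ell_0}^{f_0}\eta\,d\ell/\ell=\eta d^2=o(1)$.

*Levels $\ell<\ell_0$.* Log-concavity gives $\sqrt{f_0f(x)}\le f((x+x_0)/2)$, so $\int\sqrt f\le2^d/\sqrt{f_0}$. These levels contribute at most

$$\int\min(f,\ell_0)\le\sqrt{\ell_0}\int\sqrt f\le2^de^{-d^2/2}=o(1).$$

All three bounds are uniform in $K$ and $P$. Use (8) and let $\lambda_2\uparrow\lambda$. ∎

**Proof of Theorem 3.2.** For every $\lambda'\in(0,\lambda)$, we have $d^2(\log n)/n\le(\lambda'd)^{-d/2}$ for large $d$. Lemmas A.3 and A.5 give the bound on $L$, and Lemma A.1 then gives the bound on the breakdown point. When $\lambda=\infty$, the equality statements follow from Lemma A.1 as well.

Now let $\lambda<\infty$, and consider the uniform law on the product of a ball and an interval. After standardization, $Y_1$ is uniform on the ball of radius $R=\sqrt{p+2}$ in $\mathbb R^p$. Fix $a,\delta>0$ with $2(a+2\delta)\lambda<1$, and apply Lemma A.2 with

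$$R_1=R(1-a/p),\qquad R_2=R,\qquad b=\delta R/p,\qquad \tau=\delta/(2p).$$

The density of $u'Y_1$ is symmetric and nonincreasing on $[0,R]$, so $P(0<u'Y_1\le b)\ge b/(2R)=\tau$. Also $n\tau^2\to\infty$.

The cap defining $q$ lies in a ball of squared radius $R^2-(R_1-2b)^2\le2R^2(a+2\delta)/p$. Hence

$$q\le\big(2(a+2\delta)/p\big)^{p/2},$$

and $nq\to0$. Finally, $\pi_d=1-(1-a/p)^p\to1-e^{-a}$. Letting $\delta\downarrow0$ and $a\uparrow1/(2\lambda)$ gives

$$L(X^n)/n\ge1-e^{-1/(2\lambda)}-o_P(1),\qquad \mathrm{RBP}^*(X^n)\le e^{-1/(2\lambda)}+o_P(1).$$

Together with Lemma A.1, this proves the equality statements. ∎
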